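# Weighted gridge approximation and approximate shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maiorov, Oskolkov and Temlyakov proved that $N$ steps of gridge approximation (projection pursuit) on the unit ball of $\mathbb R^d$ are as accurate as polynomials of degree $N^{1/(d-1)}$, provided that the polynomial errors satisfy a doubling condition. Their theorem concerns Lebesgue measure. They left weighted spaces, and in particular the Gauss weight, as an open problem.

We prove that for $d=2,3$ the theorem holds for every smooth positive density, with no symmetry assumption. For $d\ge4$ we prove it for such densities in a bounded range of orders. In all dimensions we find the exact analogue for the weights $(1-|x|^2)^\mu$, where the degree is $N^{1/(d-1+\max(\mu,0))}$, and for the Gauss weight, where it is only $\log N$.

The original proof rests on a shrinkage property, which fails for every non-constant smooth positive density on the ball. We replace it by an approximate shrinkage that uses the greedy choice of directions.

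## 0.1 Ridge and polynomial approximation with a weight. Greedy algorithm

Fix $d\ge2$. Let $\mathcal B$ be the closed unit ball of $\mathbb R^d$, $\mathcal S$ the unit sphere, and $d\theta$ the uniform probability measure on $\mathcal S$. For a weight $\omega$, let $L^2_\omega$ be the real Hilbert space with the norm $\|f\|_\omega=(\int f^2\omega\,dx)^{1/2}$. For real $M\ge0$, let $\mathcal P^M$ be the space of polynomials of degree at most $M$, and put
$$E_M[f]:=\min_{P\in\mathcal P^M}\|f-P\|_\omega .$$

For $\theta\in\mathcal S$, the planar waves $W(x\cdot\theta)$ in $L^2_\omega$ form a closed subspace $\mathcal W_\theta$. Denote the orthogonal projector onto it by $P^\omega_\theta$. The function $\theta\mapsto\|P^\omega_\theta f\|_\omega^2$ is the *Radon compass* of [9].

A *gridge process* with parameter $\tau\in(0,1]$ is given by
$$f_0:=f,\qquad g_j:=P^\omega_{\theta_j}f_j,\qquad f_{j+1}:=f_j-g_j, \tag{1}$$
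where the wave vectors satisfy
$$\|g_j\|_\omega\ge\tau\sup_{\theta\in\mathcal S}\|P^\omega_\theta f_j\|_\omega . \tag{2}$$
Every admissible choice of wave vectors is called a branch. For $\tau=1$ this is the projection pursuit of Friedman and Stuetzle [4]. For $\tau<1$ it is a weak greedy algorithm, cf. [13]. We always have $\|f_{j+1}\|_\omega^2=\|f_j\|_\omega^2-\|g_j\|_\omega^2$.

Consider on $\mathcal B$ the weights
$$\omega(x)=\rho(x)(1-|x|^2)^\mu,\qquad \mu>-1,\quad \rho\in C^\infty(\mathcal B),\quad \min_{\mathcal B}\rho>0, \tag{3}$$
and put $\kappa:=d-1+\max(\mu,0)$. Here is the main result.

**Theorem 1.** *Let $\omega$ be of the form (3), and let $r>0$. If $\rho$ is not constant, assume that $r(\kappa-2)<\kappa$. Then for every $f\in L^2_\omega$, every branch and every $N\ge1$,*
$$\|f_N\|_\omega\le C\,N^{-r/\kappa}\max_{0\le k\le N^{1/\kappa}}(k+1)^rE_k[f], \tag{4}$$
*where $k$ runs over integers and $C=C(\omega,r,\tau)$.*

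*In particular, suppose that $\kappa\le2$ or that $\rho$ is constant. If $f$ is not a polynomial and $E_M[f]=O(E_{2M}[f])$, then*
$$\|f_N\|_\omega=O\big(E_{N^{1/\kappa}}[f]\big),\qquad N\to\infty. \tag{5}$$

The main theorem of Maiorov, Oskolkov and Temlyakov [9] is (5) for constant $\omega$ and $\tau=1$. In that case (4) is, in substance, their Remark 1. Theorem 1 shows that on the disc and on the three-dimensional ball their estimate holds unchanged for *every* smooth positive density. For a non-constant smooth density in dimension $d\ge4$, our result is partial: it covers $r<(d-1)/(d-3)$.

To our knowledge, the estimates previously available for this process with other weights come from the theory of arbitrary dictionaries. Jones [5] proved convergence. On the closed convex hull of a symmetric dictionary, DeVore and Temlyakov [2] obtained the order $N^{-1/6}$ for the pure greedy algorithm. Sil'nichenko [12] reached $N^{-\alpha}$ with $\alpha\approx0.182$, and Klusowski and Siegel [6] showed that this exponent cannot be increased. Livshits [7] found exact orders on certain wider classes, where convergence is slower still.

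Our upper bounds may overlap with this theory for slow orders. However, it cannot give an exponent beyond $\alpha$, whereas (5) gives arbitrarily large exponents. Faster orders are known for the orthogonal greedy algorithm [11], but that is a different process, which refits all earlier terms at every step.

In the *polynomial gridge process* of [9], the space $\mathcal W_\theta$ is replaced at step $j$ by $\mathcal W_\theta\cap\mathcal P^j$, both in (1) and in (2). The second theorem of [9] extends in the same way.

**Theorem 2.** *Theorem 1 holds also for the polynomial gridge process.*

The exponent in (4) is exact.

**Theorem 3.** *Let $\omega$ be of the form (3), and let $r>0$. For every $N\ge1$ there is a polynomial $f$ such that $E_k[f]\le(k+1)^{-r}$ for all integers $k\ge0$, and*
$$\|f_N\|_\omega\ge c\,N^{-r/\kappa},\qquad c=c(\omega,r)>0,$$
*for every choice of the wave vectors in (1).*

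The next theorem treats the weight singled out in [9, §0.3].

**Theorem 4.** *Let $\omega(x)=e^{-\pi|x|^2}$ on $\mathbb R^d$.*

*(a) For $0<\varepsilon<1$ there is $c=c(d,\varepsilon,\tau)>0$ such that, for every $f$, every branch and every $N\ge1$,*
$$\|f_N\|_\omega^2\le E_{(1-\varepsilon)\log_2N}[f]^2+\exp(-cN^{\varepsilon/2})\,\|f\|_\omega^2 .$$
*If $f$ is not a polynomial and $E_M[f]=O(E_{2M}[f])$, then $\|f_N\|_\omega=O(E_{\log_2N}[f])$.*

*(b) For every non-increasing sequence $\varepsilon_n\to0$ there is $f$ with $E_n[f]=\varepsilon_n$, $n=0,1,\dots$, such that*
$$\|f_N\|_\omega\ge\tfrac12E_{3+\log_2N}[f]$$
*for all $N\ge1$ and every choice of the wave vectors in (1).*

Every polynomial of degree at most $c_dN^{1/(d-1)}$ is a sum of $N$ planar waves, see [8, 9]. Thus the best ridge approximation is bounded by $E_{c_dN^{1/(d-1)}}[f]$ for all our weights. By Theorems 3 and 4, the greedy process falls behind this bound for every $\mu>0$. For the Gauss weight it can need exponentially more waves.

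In §0.2 we estimate the compass from below and reduce the problem to bounding $E_K[f_j]$. In §0.3 we show that multiplication by a smooth function is bounded in a norm built from the maxima of the compass. This yields approximate shrinkage in §0.4. The proofs of Theorems 1–4 are completed in §0.5.

Throughout, $C,c$ denote positive constants that depend only on $\omega,\tau$ and the fixed parameters of the statement in question. They do not depend on the target function, the branch, the degrees or the step number.

## 0.2 Classical weights. Averaging the Radon compass

Let $w$ be either the probability density proportional to $(1-|x|^2)^\mu$ on $\mathcal B$, or the standard Gaussian density. In the first case we absorb a constant into $\rho$, so that $\omega=\rho w$, and put $\nu:=\mu+d/2>0$. In the second case a dilation reduces Theorem 4 to $\omega=w$, and we put $\rho=1$.

The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $P_\theta$ without the index $\omega$ refer to $L^2_w$. Let $\Pi_n$ be the orthogonal projector in $L^2_w$ onto $V_n:=\mathcal P^n\ominus\mathcal P^{n-1}$, where $V_0:=\mathcal P^0$. Write $\Pi_{\le K}$ and $\Pi_{>K}$ for the corresponding sums.

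Let $u_n$ be the orthonormal polynomials of the one-dimensional marginal of $w$. They are multiples of the Gegenbauer polynomials $C^\nu_n$ or of the Hermite polynomials. The waves $u_{n,\theta}(x):=u_n(x\cdot\theta)$ form an orthonormal basis of $\mathcal W_\theta$. Put
$$a_n[F,\theta]:=\langle F,u_{n,\theta}\rangle,\qquad \|F\|_*:=\sup_\theta\|P_\theta F\|,\qquad A:=\int_{\mathcal S}P_\theta\,d\theta .$$
Then $\|P_\theta F\|^2=\sum_na_n[F,\theta]^2$.

The following lemma is a form of the known singular value decomposition of the Radon transform; see Davison [1], and Donoho and Johnstone [3] for the Gaussian plane. We include the derivation.

**Lemma 1.** *The projectors $P_\theta$ and $\Pi_n$ commute, $u_{n,\theta}\in V_n$, and*
$$\langle u_{n,\theta},u_{n,\theta'}\rangle=Z_n(\theta\cdot\theta'), \tag{6}$$
*where $Z_n=C_n^\nu/C_n^\nu(1)$ on the ball and $Z_n(s)=s^n$ in the Gaussian case. On the ball, the least eigenvalue of $A$ in $V_n$ is of exact order $(n+1)^{-\kappa}$. In the Gaussian case it is at least $c\,2^{-n}(n+1)^{1-d/2}$.*

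*Proof.* Write $x=t\theta+x'$ with $x'\perp\theta$. The operator $P_\theta$ averages over $x'$. A monomial in $x'$ of odd degree has average zero. A monomial of degree $2i$ has average $\mathrm{const}\cdot(1-t^2)^i$ on the ball, and a constant average in the Gaussian case.

Hence $P_\theta$ preserves every $\mathcal P^n$. Being self-adjoint, it commutes with $\Pi_n$. Also $\langle u_{n,\theta},P\rangle=\langle u_{n,\theta},P_\theta P\rangle=0$ for $P\in\mathcal P^{n-1}$, so $u_{n,\theta}\in V_n$. It follows that $P_\theta u_{n,\theta'}$ is a multiple of $u_{n,\theta}$. The factor is found by letting $t\to1$ on the ball, and by comparing leading coefficients in the Gaussian case. This gives (6).

On $V_n$ we have $A=a_n^*a_n$, where $a_n:V_n\to L^2(\mathcal S)$ maps $F$ to $a_n[F,\cdot]$. The operator $a_na_n^*$ has kernel $Z_n(\theta\cdot\theta')$. Let $Y_l(\theta\cdot\theta')$ be the reproducing kernel of spherical harmonics of degree $l$. The connection formulas [10, 18.18.16–17] state that $Z_n=\sum_{0\le k\le n/2}\xi_{n,k}Y_{n-2k}$, where in the two cases, respectively,
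$$\xi_{n,k}=\frac{n!}{(2\nu)_n}\,\frac{(\mu+1)_k}{k!}\,\frac{(\nu)_{n-k}}{(d/2)_{n-k}},\qquad\quad \xi_{n,k}=2^{-n}\binom nk\frac{(n-k)!}{(d/2)_{n-k}} .$$
Here $(a)_n$ is the rising factorial.

These numbers are positive, and the dimensions of the harmonic spaces involved add up to $\dim V_n$. So they are all the eigenvalues of $A$ in $V_n$. Since $(a)_n/n!\asymp(n+1)^{a-1}$ for $a>0$, on the ball
$$\xi_{n,k}\asymp(n+1)^{1-d}\Big(\frac{k+1}{n+1}\Big)^{\mu}.$$
Minimizing in $k$ gives the order $(n+1)^{-\kappa}$. The Gaussian bound follows from $\binom nk\ge1$. ∎

If $\rho$ is constant, Lemma 1 gives the exact shrinkage, found in [9] for Lebesgue measure:
$$E_K[f_{j+1}]=\|(I-P_{\theta_j})\Pi_{>K}f_j\|_\omega\le E_K[f_j]. \tag{7}$$

As in [9], we bound the maximum of the compass from below by its mean. Let $1/\lambda_K$ be the least eigenvalue of $A$ in $\mathcal P^K$.

**Lemma 2.** *Let $K\ge0$ and $0\le n\le N$. If (2) holds for $j\ge n$, then*
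$$\|f_N\|_\omega^2\le\sup_jE_K[f_j]^2+\exp\Big(-c\,\frac{N-n}{\lambda_K}\Big)\|f_n\|_\omega^2 .$$

*Proof.* For $g\in\mathcal W_\theta$ we have $\langle\rho f_j,g\rangle\le\|P_\theta^\omega f_j\|_\omega\|g\|_\omega$. So (2) implies
$$\|\rho f_j\|_*\le\tau^{-1}(\max\rho)^{1/2}\,\|g_j\|_\omega . \tag{8}$$

Let $P$ be the orthogonal projection of $f_j$ onto $\mathcal P^K$ in $L^2_\omega$. Then
$$\|P\|_\omega^2=\langle\rho f_j,P\rangle\le(\min\rho)^{-1/2}\,\|\Pi_{\le K}(\rho f_j)\|\,\|P\|_\omega .$$
Consequently,
$$\|\rho f_j\|_*^2\ge\langle A(\rho f_j),\rho f_j\rangle\ge\frac{\|\Pi_{\le K}(\rho f_j)\|^2}{\lambda_K}\ge\frac{\min\rho}{\lambda_K}\big(\|f_j\|_\omega^2-E_K[f_j]^2\big).$$

Put $x_j:=\|f_j\|_\omega^2-\sup_iE_K[f_i]^2$ and $c:=\tau^2\min\rho/\max\rho$. Together with (8), the last inequality gives $x_{j+1}\le(1-c/\lambda_K)x_j$ for $j\ge n$. Since $c\le1\le\lambda_K$, this can be iterated. ∎

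## 0.3 Smooth multipliers. Commutators

In this section and the next we work on the ball. Split the indices into the dyadic blocks $I_L:=\{n:L\le n+1<2L\}$, $L=1,2,4,\dots$, and put
$$\|F\|_\circ^2:=\sup_{L,\theta}\sum_{n\in I_L}a_n[F,\theta]^2,\qquad e_K(F):=\|\Pi_{>K}F\|.$$
Clearly $\|F\|_\circ\le\|F\|_*\le\|F\|$. We also use the kernels $\chi_a(\varphi):=a/(1+a^2\varphi^2)$, $a>0$. Their integral over $\mathbb R$ does not depend on $a$, and
$$\chi_a\le\max(a/a',\,a'/a)\,\chi_{a'}. \tag{9}$$

The next lemma says that a polynomial of low degree across $\theta$ is built from waves with directions near $\theta$. It is essential that the constant grows only as a power of that degree.

**Lemma 3.** *Let $\theta,\eta\in\mathcal S$ be orthogonal, and put $\theta(\varphi):=\theta\cos\varphi+\eta\sin\varphi$. Let $Q$ be a polynomial in $t=x\cdot\theta$ and $y=x\cdot\eta$ of degree at most $k$ in $y$, where $k\ge1$. Then for all $l\ge0$ and $F\in L^2_w$,*
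$$\langle\Pi_lF,Q\rangle^2\le Ck^{2\nu+10}\,\|Q\|^2\int_{\mathbb R}a_l[F,\theta(\varphi)]^2\,\chi_{l+1}(\varphi)\,d\varphi .$$

*Proof.* For $l=0$ this is the Cauchy–Schwarz inequality. Let $l\ge1$.

The generator of rotations $\partial:=y\,\partial_t-t\,\partial_y$ is skew-symmetric on polynomials and commutes with $\Pi_l$. For a polynomial $H$ of one variable,
$$y^{j+1}H'(t)=\partial\big(y^jH(t)\big)+j\,t\,y^{j-1}H(t).$$
By induction on $k$, it follows that $Q=\sum_{j=0}^k\partial^j\big(H_j(t)\big)$ with polynomials $H_j$. Each $\Pi_l(H_j(t))$ is a multiple of $u_{l,\theta}$. Thus $\Pi_lQ$ is a linear combination of $\partial^ju_{l,\theta}$, $0\le j\le k$.

We have $e^{\varphi\partial}u_{l,\theta}=u_{l,\theta(\varphi)}$. By (6) and the Fourier expansion of $C_l^\nu(\cos\varphi)$ [10, 18.5.11],
$$\langle e^{\varphi\partial}u_{l,\theta},u_{l,\theta}\rangle=\sum_{j=0}^l\pi_je^{\mathrm ils_j\varphi},\qquad s_j:=1-\frac{2j}l,\qquad \pi_j:=\frac{l!}{(2\nu)_l}\,\frac{(\nu)_j(\nu)_{l-j}}{j!\,(l-j)!}.$$
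Diagonalize $\partial$ in the complexification of $V_l$. We obtain orthogonal vectors $z_j$ with $\|z_j\|^2=\pi_j$, and a complex polynomial $q$ of degree at most $k$, such that
$$u_{l,\theta(\varphi)}=\sum_je^{\mathrm ils_j\varphi}z_j,\qquad \Pi_lQ=\sum_jq(s_j)z_j . \tag{10}$$
Since $\pi_j\asymp l^{-1}(1-|s_j|+1/l)^{\nu-1}$ and $1-|s_j|+1/l\le2$,
$$\frac1l\sum_j\big(1-|s_j|+1/l\big)^{\nu}\,|q(s_j)|^2\le C\|Q\|^2. \tag{11}$$

We claim that there is a function $\tilde q\in C^2(\mathbb R)$, supported in $[-2,2]$, with
$$\tilde q(s_j)=q(s_j)\quad(0\le j\le l),\qquad \|\tilde q\|_{C^2}\le Ck^{\nu+5}\|Q\|. \tag{12}$$

Suppose first that $l<8k^2$. Then (11) gives $|q(s_j)|\le Cl^{(\nu+1)/2}\|Q\|$. Interpolate these values by disjoint smooth bumps of radius $1/l$. This costs a factor $Cl^2$ in the $C^2$ norm, and (12) follows.

Now let $l\ge8k^2$, and let $|q|$ attain its maximum on $[-1,1]$ at $s^*$. By symmetry we may assume $s^*\ge0$. Markov's inequality $\max|q'|\le k^2\max|q|$ shows that $|q|\ge|q(s^*)|/2$ on the interval
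$$\big[\,s^*-1/(2k^2),\ s^*-1/(4k^2)\,\big].$$
This interval contains at least $l/(16k^2)$ nodes $s_j$, and $1-|s|\ge1/(4k^2)$ on it. So (11) gives $|q(s^*)|\le Ck^{\nu+1}\|Q\|$. By Markov's inequality again, $\|q\|_{C^2[-1,1]}\le Ck^{\nu+5}\|Q\|$. A bounded extension from $C^2[-1,1]$, followed by a fixed cutoff, gives (12).

By (12) and Fourier inversion,
$$\tilde q(s)=\int_{\mathbb R}e^{\mathrm is\zeta}h(\zeta)\,d\zeta,\qquad |h(\zeta)|\le\frac{Ck^{\nu+5}\|Q\|}{1+\zeta^2}.$$
Now (10) becomes $\Pi_lQ=\int h(\zeta)\,u_{l,\theta(\zeta/l)}\,d\zeta$. Take the inner product with $F$, apply the Cauchy–Schwarz inequality, substitute $\zeta=l\varphi$, and use $\chi_l\le2\chi_{l+1}$. ∎

For $K>0$ define a gradual truncation of the low degrees:
$$T=T_K:=\sum_n\psi_n\Pi_n,\qquad \psi_n:=\min\big(1,\max(n/K-1,0)\big).$$
It is self-adjoint, preserves each $\mathcal W_\theta$, and satisfies
$$e_{2K}(F)\le\|T_KF\|\le e_K(F). \tag{13}$$
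We identify a function with the operator of multiplication by it.

**Lemma 4.** *Let $b\in C^\infty(\mathcal B)$ be real, and let $m,K>0$. Put $D_1:=Tb-bT$ and $D_2:=TD_1-D_1T$. Then for $i=1,2$ and $F,H\in L^2_w$,*
$$e_K(bF)\le Ce_{K/2}(F)+CK^{-m}\|F\|, \tag{14}$$
$$|\langle D_iF,H\rangle|\le CK^{-i}e_{K/2}(F)\,e_{K/2}(H)+CK^{-m}\|F\|\,\|H\|, \tag{15}$$
$$\|bF\|_\circ\le C\|F\|_\circ,\qquad \|D_iF\|_*\le CK^{-i}\|F\|_\circ, \tag{16}$$
*where $C=C(w,b,m)$. In particular, $\|D_i\|\le CK^{-i}$.*

*Proof.* First let $p$ be a planar wave polynomial of degree at most $k$, where $k\ge1$ and $|p|\le1$ on $\mathcal B$. Then $\Pi_np\Pi_l=0$ for $|n-l|>k$. Given real numbers $|s_{nl}|\le1$, put
$$S:=\sum_{|n-l|\le k}s_{nl}\,\Pi_n\,p\,\Pi_l .$$
We show that
$$\|SF\|\le3k\|F\|,\qquad \|SF\|_\circ\le Ck^{\nu+7}\|F\|_\circ . \tag{17}$$
The first bound holds because each of the $2k+1$ diagonals of $S$ has norm at most $1$.

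For the second, fix $\theta$ and a block $I_L$. Choose a unit vector $\eta\perp\theta$ so that the wave vector of $p$ lies in the plane of $\theta$ and $\eta$. We have
$$a_n[SF,\theta]=\sum_{l:\,|n-l|\le k}s_{nl}\,\langle\Pi_lF,\,p\,u_{n,\theta}\rangle .$$
Lemma 3 applies to $Q=p\,u_{n,\theta}$, with $\|Q\|\le1$ and with the same circle $\theta(\varphi)$ for all $n,l$.

Let $I'$ be the set of indices within distance $k$ of $I_L$. It meets at most $2k+1$ blocks. For $l\in I'$ we have $1/(k+1)\le(l+1)/L\le k+2$, so $\chi_{l+1}\le3k\chi_L$ by (9). Therefore
$$\sum_{n\in I_L}a_n[SF,\theta]^2\le Ck^{2\nu+13}\int_{\mathbb R}\sum_{l\in I'}a_l[F,\theta(\varphi)]^2\,\chi_L(\varphi)\,d\varphi\le Ck^{2\nu+14}\|F\|_\circ^2 .$$
This proves (17).

Next, $b$ has an expansion
$$b=\sum_\iota c_\iota p_\iota,\qquad \sum_\iota|c_\iota|\,k_\iota^{R}<\infty\quad\text{for every }R, \tag{18}$$
where each pair $p_\iota,k_\iota$ is as above. To see this, extend $b$ to a smooth $2\pi$-periodic function on $\mathbb R^d$, whose Fourier coefficients decay faster than any power. For $\xi\in\mathbb Z^d\setminus\{0\}$, expand $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$ in Chebyshev polynomials of $x\cdot\xi/|\xi|$. The $k$-th coefficient is at most $C_R(1+|\xi|)^R(k+1)^{-R}$ for every integer $R\ge0$. This gives (18).

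The terms of (18) with $k_\iota\le K/2$ map $\mathcal P^{K/2}$ into $\mathcal P^K$. The other terms have total norm $O(K^{-m})$. This proves (14). The first inequality in (16) follows from (17) and (18).

The contribution of a term $p=p_\iota$, $k=k_\iota$, to $D_i$ is $c_\iota$ times
$$\sum_{|n-l|\le k}(\psi_n-\psi_l)^i\,\Pi_n\,p\,\Pi_l,\qquad\text{where }|\psi_n-\psi_l|\le\min(1,k/K). \tag{19}$$
If $k\le K/2$, only indices $n,l>K/2$ contribute to (19), and its norm is at most $3k(k/K)^i$. The contributions with $k>K/2$ have total norm $O(K^{-m})$. This proves (15). Taking $m=i$ gives the bound for $\|D_i\|$.

Finally, only indices $K-k<n<2K+k$ contribute to (19). They lie in $(K/2,5K/2)$ if $k\le K/2$, and in $[0,5k)$ otherwise. So they meet at most $5k$ blocks. By (17), the operator (19) maps $F$ to a function whose norm $\|\cdot\|_*$ is at most $Ck^{\nu+8}(k/K)^i\|F\|_\circ$. Summation by (18) completes the proof of (16). ∎

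## 0.4 Approximate shrinkage

For non-constant $\rho$, exact shrinkage fails (Remark 1 below). The following estimate takes its place.

**Theorem 5.** *Let $\omega$ be of the form (3), $1<\gamma<2$ and $m>0$. There are constants $C$ and $c_0\in(0,1]$ with the following property. Let $K\ge1$ and $J:=\lceil K^\gamma\rceil$. If (2) holds for $j\ge J$, then*
$$\sup_{j\ge0}E_K[f_j]\le C\Big(E_{c_0K}[f]+K^{-m}\|f\|_\omega+K^{-1}\|f_J\|_\omega\Big).$$

We need two bounds for one step of the process. The first will show that $J$ steps are too few to carry appreciable energy from low degrees to degrees above $K$. The second will control all the later steps.

Put $v:=\sqrt\rho$, $F_j:=vf_j$ and $G_j:=vg_j$. Then $\|F_j\|=\|f_j\|_\omega$ and $\|G_j\|=\|g_j\|_\omega$.

**Lemma 5.** *Let $K\ge1$, $m>0$ and $\Delta_j:=\|T_KF_{j+1}\|^2-\|T_KF_j\|^2$. For an arbitrary wave vector $\theta_j$,*
$$\Delta_j\le CK^{-2}\big(e_{K/4}(F_j)^2+e_{K/4}(F_{j+1})^2\big)+CK^{-m}\|F_j\|^2. \tag{20}$$
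*If $\theta_j$ satisfies (2), then also*
$$\Delta_j\le CK^{-2}\|G_j\|^2. \tag{21}$$

*Proof.* Write $F,F',G,g,\theta$ for $F_j,F_{j+1},G_j,g_j,\theta_j$. Then $F=F'+G$, and $F'$ is orthogonal to $v\mathcal W_\theta$ in $L^2_w$. Take $b=v$ in the definition of $D_1,D_2$. We have
$$D_1^*=-D_1,\qquad D_2^*=D_2,\qquad T^2v-vT^2=2D_1T+D_2 .$$
Since $T^2g\in\mathcal W_\theta$, the product $\langle vT^2g,F'\rangle$ vanishes. Hence
$$\Delta_j=-\|TG\|^2-2\langle T^2vg,F'\rangle=-\|TG\|^2+4\langle Tg,D_1F'\rangle-2\langle g,D_2F'\rangle .$$

Further, $Tg\in\mathcal W_\theta$ and $vTg=TG-D_1g$, so
$$|\langle Tg,D_1F'\rangle|\le\|Tg\|\,\|D_1F'\|_*\le C\big(\|TG\|+\|D_1g\|\big)\|D_1F'\|_* .$$
The negative term $-\|TG\|^2$ absorbs the part containing $\|TG\|$, and we obtain
$$\Delta_j\le C\Big(\|D_1F'\|_*^2+\|D_1g\|^2+|\langle g,D_2F'\rangle|\Big). \tag{22}$$

Note that $\|F'\|+\|g\|\le C\|F\|$. By (15), the right side of (22) is at most
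$$CK^{-2}\big(e_{K/2}(F')^2+e_{K/2}(g)^2\big)+CK^{-m}\|F\|^2 .$$
Applying (14) to $g=v^{-1}(F-F')$, we get (20).

Now assume (2). Since $vF=\rho f_j$, inequality (8) gives
$$\|vF'\|_*\le\|vF\|_*+\|vG\|\le C\|G\|.$$
The first part of (16), with $b=v^{-1}$, yields $\|F'\|_\circ\le C\|G\|$. The second part then yields $\|D_iF'\|_*\le CK^{-i}\|G\|$. Also $\|D_1g\|\le CK^{-1}\|G\|$ and $|\langle g,D_2F'\rangle|\le\|g\|\,\|D_2F'\|_*$. Substitution in (22) proves (21). ∎

*Proof of Theorem 5.* Fix an integer $R$ with $R(2-\gamma)\ge2m$. For bounded $K$ the claim follows from $E_K[f_j]\le\|f\|_\omega$, so assume $K\ge8^R$. Put
$$X(L):=\max_{0\le j\le J}e_L(F_j)^2,\qquad L_i:=8^{-i}K .$$

Let $1\le i\le R$. Apply (20) with $L_i$ in place of $K$ and $2m+2$ in place of $m$, and sum over at most $J$ initial steps. Using (13), $J\le2K^\gamma$ and $L_i/4=2L_{i+1}$, we find
$$X(2L_i)\le e_{L_R}(F_0)^2+CK^{\gamma-2}X(2L_{i+1})+CK^{-2m}\|F_0\|^2 .$$
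Iterate these $R$ inequalities, ending with $X(2L_{R+1})\le\|F_0\|^2$. By the choice of $R$,
$$X(K/4)\le Ce_{L_R}(F_0)^2+CK^{-2m}\|F_0\|^2. \tag{23}$$

From step $J$ on, use (21) with $K/4$ in place of $K$. Since $\sum_{j\ge J}\|G_j\|^2\le\|F_J\|^2$, (13) gives
$$e_{K/2}(F_j)^2\le X(K/4)+CK^{-2}\|F_J\|^2 \tag{24}$$
for $j>J$. For $j\le J$ this inequality is trivial.

Finally, the norms $\|\cdot\|$ and $\|\cdot\|_\omega$ are equivalent. So (14), with $b=v^{-1}$ and $b=v$, gives
$$E_K[f_j]\le Ce_{K/2}(F_j)+CK^{-m}\|f\|_\omega,\qquad e_{L_R}(F_0)\le CE_{L_R/2}[f]+CK^{-m}\|f\|_\omega .$$
Together with (23) and (24), this proves the theorem with $c_0=8^{-R}/2$. ∎

## 0.5 Recursive estimates and exactness of the orders

*Proof of Theorem 1.* Subtracting a constant from $f$ changes neither $E_k[f]$ nor, with the same wave vectors, the residuals $f_j$, $j\ge1$. We shall not use (2) for $j=0$. So we may assume that $\|f\|_\omega=E_0[f]$.

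Put $\beta:=r/\kappa$, fix an integer $N^*\ge1$, and let
$$\Gamma:=\max_{0\le k\le(N^*)^{1/\kappa}}(k+1)^rE_k[f],\qquad B:=\max_{1\le N\le N^*}N^\beta\|f_N\|_\omega .$$
It suffices to prove $B\le C\Gamma$ with $C$ independent of $N^*$.

Suppose that $\rho$ is not constant. Since $r(\kappa-2)<\kappa$, we can choose $\gamma\in(1,2)$ with $r(1-\gamma/\kappa)<1$. Put $\gamma':=\min(\gamma,\kappa)$. Then
$$\varepsilon:=1-r+\beta\gamma'>0 .$$

Let $0<\delta\le1/2$. Consider $N\le N^*$ such that $K:=\delta N^{1/\kappa}\ge1$; in particular $N\ge2$. For $J=\lceil K^\gamma\rceil$ we have $\min(J,N)\ge K^{\gamma'}$. The errors do not increase, so $\|f_J\|_\omega\le BK^{-\beta\gamma'}$. Also $E_{c_0K}[f]\le(c_0K)^{-r}\Gamma$ and $\|f\|_\omega\le\Gamma$. Theorem 5 with $m=r$ gives
$$\sup_jE_K[f_j]\le CK^{-r}\big(\Gamma+K^{-\varepsilon}B\big). \tag{25}$$
If $\rho$ is constant, (25) follows from (7) for every $r$, say with $\varepsilon=1$.

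Apply Lemma 2 with $n=\lceil N/2\rceil$. Here $N-n\ge N/3$, and $\lambda_K\le C\delta^\kappa N$ by Lemma 1. Hence
$$N^\beta\|f_N\|_\omega\le2^\beta\exp(-c\delta^{-\kappa})\,B+C\delta^{-r}\big(\Gamma+K^{-\varepsilon}B\big),$$
with $c,C$ independent of $\delta$.

Fix $\delta$ so that the first term is at most $B/4$. Then choose $N_0=N_0(\omega,r,\tau)$ so that $K\ge1$ and $C\delta^{-r}K^{-\varepsilon}\le1/4$ for $N\ge N_0$. For $N<N_0$ we have $N^\beta\|f_N\|_\omega\le N_0^\beta\Gamma$. Thus $B\le C\Gamma+B/2$, which proves (4).

Under the hypotheses of (5), every $r>0$ is admissible. The numbers $E_k[f]$ are positive, so the doubling condition provides $r>0$ with $E_k[f]\le2^rE_{2k+1}[f]$ for all integers $k\ge0$. By iteration,
$$(k+1)^rE_k[f]\le2^r(M+1)^rE_M[f],\qquad 0\le k\le M.$$
Therefore (4) implies (5). ∎

*Proof of Theorem 2.* The orthogonal projector onto $\mathcal W_\theta\cap\mathcal P^j$ in $L^2_w$ is $P_\theta\Pi_{\le j}$. It commutes with every $\Pi_n$, and hence with $T$. So (7) for constant $\rho$, and (20) and (22) in general, keep their proofs. In place of (8) we have
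$$\|\Pi_{\le j}(\rho f_j)\|_*\le C\|g_j\|_\omega . \tag{26}$$
This suffices for Lemma 2 when $n\ge K$. That condition holds in the preceding proof, because $\delta\le1/2$ and $\kappa\ge1$.

It remains to replace (21). Let $j\ge8K$, and split $F'=F^\flat+F^\sharp$, where
$$F^\flat:=v^{-1}\Pi_{\le j}(vF'),\qquad F^\sharp:=v^{-1}\Pi_{>j}(vF').$$
As before, (26) and (16) give $\|D_iF^\flat\|_*\le CK^{-i}\|G_j\|$.

Taking adjoints in (14), we have $\|\Pi_{\le j/2}\,v^{-1}\Pi_{>j}\|\le Cj^{-m}$. Also $\|D_i\Pi_{>j/2}\|\le Cj^{-m}$. Indeed, if $k\le j/4$ and $l>j/2$ in (19), then $n,l>2K$, so $\psi_n=\psi_l=1$; the terms with $k>j/4$ are handled by (17) and (18). Hence $\|D_iF^\sharp\|\le Cj^{-m}\|F_j\|$.

By (22), for $j\ge8K$ inequality (21) holds with the additional term $Cj^{-m}\|F_j\|^2$, where $m$ is arbitrary. In Theorem 5 it is used only for $j\ge J\ge K^\gamma$, and $K^\gamma\ge8K$ for large $K$. With the exponent $2m+1$, the additional terms sum to at most $CK^{-2m}\|f\|_\omega^2$. Thus Theorem 5 remains true, and the proof of Theorem 1 applies. ∎

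Both lower bounds use one observation. Start the process (1) at $h$, with arbitrary wave vectors. Then $|\langle g_j,h\rangle|\le\|g_j\|\,\|h\|_*$ and $\sum_j\|g_j\|_\omega^2\le\|h\|_\omega^2$. Pairing $f_N=h-\sum_{j<N}g_j$ with $h$, we get
$$\|f_N\|\ge\|h\|-\Big(N\,\frac{\max\rho}{\min\rho}\Big)^{1/2}\|h\|_* . \tag{27}$$

*Proof of Theorem 3.* Let $M$ be a large integer. For $M<n\le2M$, let $U_n\subset V_n$ be the eigenspace of the least eigenvalue of $A$ in $V_n$. It is rotation invariant. Take independent centered Gaussian vectors $h_n\in U_n$ with covariance $I/\dim U_n$, and put $h:=\sum_nh_n$.

The variable $\|h\|^2$ has mean $M$ and variance at most $2M$. So $\|h\|^2\ge M/2$ with probability at least $1-8/M$.

For fixed $\theta$, the variables $a_n[h,\theta]=a_n[h_n,\theta]$ are independent centered Gaussians. By rotation invariance their variances do not depend on $\theta$, and therefore equal $\mathbb E\langle Ah_n,h_n\rangle\le C_1M^{-\kappa}$. A sum of squares of $M$ independent standard Gaussians exceeds $6M$ with probability at most $2^{M/2}e^{-3M/2}\le e^{-M}$. Hence
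$$\mathbb P\big(\|P_\theta h\|^2>6C_1M^{1-\kappa}\big)\le e^{-M}.$$

The compass $\|P_\theta h\|^2$ is a polynomial in $\theta$ of degree at most $4M$. By Bernstein's inequality on great circles, its maximum is at most twice its maximum over a geodesic $1/(8M)$-net. There is such a net with $O(M^{d-1})$ points. A union bound shows that for all large $M$ there is a non-zero $h\in\mathcal P^{2M}$ with
$$\|h\|_*^2\le CM^{-\kappa}\|h\|^2 .$$

Take $M=\lceil C_2N^{1/\kappa}\rceil$ with $C_2$ large, and let $f$ be $h$ normalized by $\|f\|_\omega=(2M+1)^{-r}$. Then $E_k[f]\le(k+1)^{-r}$ for all $k$. By (27), $\|f_N\|\ge\|f\|/2$, so $\|f_N\|_\omega\ge cN^{-r/\kappa}$. ∎

*Proof of Theorem 4.* (a) Let $K=(1-\varepsilon)\log_2N$. Lemma 1 gives
$$\lambda_K\le C2^K(K+1)^{d/2-1}\le CN^{1-\varepsilon/2}.$$
Now apply (7) and Lemma 2 with $n=0$. Under the doubling condition, $E_M[f]$ is bounded below by a negative power of $M$ for large $M$. The exponential term is then negligible, and we take $\varepsilon=1/2$.

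(b) We use harmonic polynomials, whose weak correlation with planar waves under the Gauss weight appears in [3]. For $n\ge1$ put
$$h_n:=(2^{n-1}n!)^{-1/2}\,\mathrm{Re}\,(x_1+\mathrm ix_2)^n .$$
This is a homogeneous harmonic polynomial, so $h_n\in V_n$. Integration in polar coordinates gives $\|h_n\|=1$. Integrating by parts $n$ times, we find
$$a_n[h_n,\theta]=(n!)^{-1/2}(\theta\cdot\nabla)^nh_n=(n!)^{1/2}\,h_n(\theta).$$
Thus $\|h_n\|_*^2=2^{1-n}$.

Let $f:=\sum_{n\ge1}c_nh_n$, where $c_n:=(\varepsilon_{n-1}^2-\varepsilon_n^2)^{1/2}$. Then $E_n[f]=\varepsilon_n$. Since $P_\theta$ commutes with $\Pi_n$, the sequence $\Pi_nf_j$ is the process (1) started at $c_nh_n$. By (27), $\|\Pi_nf_N\|\ge c_n/2$ whenever $2^n\ge8N$. Sum the squares over $n>3+\log_2N$. ∎

**Remark 1.** Among the weights (3), the shrinkage inequality $E_n[f-P^\omega_\theta f]\le E_n[f]$ holds for all $f,\theta,n$ only if $\rho$ is constant.

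Indeed, it forces $P_\theta^\omega$ to preserve $\mathcal P^1$ and $\mathcal P^2$. Use the notation of Lemma 3. The function $P^\omega_\theta y$ is affine in $t$ and vanishes at $t=\pm1$, so it is zero. Hence the Fourier transform of $\omega$ has zero tangential derivatives, and $\omega$ is radial.

In the same way, $P^\omega_\theta y^2=a(1-t^2)$ with $a>0$. Let $\omega_1(t)$ be the marginal of $\omega$. The identity $\int\partial(yH(t))\,\omega\,dx=0$, valid for all smooth $H$, gives
$$\big(a(1-t^2)\omega_1\big)'=-t\,\omega_1 .$$
So $\omega_1$ is a multiple of a power of $1-t^2$. It is also comparable to the marginal of $w$, and is therefore proportional to it. A radial weight is determined by its marginal, so $\rho$ is constant.

**Remark 2.** The condition $r(\kappa-2)<\kappa$ is used only to absorb the term $K^{-1}\|f_J\|_\omega$ of Theorem 5. We do not know whether (4) holds for non-constant $\rho$ when $\kappa>2$ and $r\ge\kappa/(\kappa-2)$. In that range, if $E_M[f]=O(M^{-r})$, Theorem 1 still gives $\|f_N\|_\omega=O(N^{-\beta})$ for every $\beta<1/(\kappa-2)$.
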